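# A short proof of quadratic convergence for nondegenerate second-order conic optimization without strict complementarity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider a second-order conic optimization problem with strictly feasible primal and dual, a primal and dual nondegenerate optimal solution, and a known optimal partition. Mohammad-Nezhad and Terlaky proved that Newton's method on a reduced optimality system converges quadratically from every central solution whose parameter lies below an explicit threshold, even if strict complementarity fails. We give a short elementary proof, with a threshold at least as large as theirs. One identity for the norm of a Jordan product yields both the nonsingularity of the Jacobian and a square-root error bound. The proof needs no second-order optimality theory, no general error bound for conic systems, and no blockwise estimates along the central path.

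**KEYWORDS**
Second-order conic optimization; Newton's method; Jordan product; nondegeneracy; error bound

**AMS CLASSIFICATION**
90C25, 90C51, 49M15

## 1. Introduction

Let $\mathbb L^n_+:=\{\xi\in\mathbb R^n\mid \xi_1\ge\|\xi_{2:n}\|\}$ be the second-order cone, and let $\mathcal L:=\mathbb L^{n_1}_+\times\dots\times\mathbb L^{n_p}_+\subseteq\mathbb R^{\bar n}$. We study the pair of second-order conic optimization (SOCO) problems

$$
\min\{c^Tx\mid Ax=b,\ x\in\mathcal L\},\qquad \max\{b^Ty\mid A^Ty+s=c,\ s\in\mathcal L\},
$$

where $A=(A_1,\dots,A_p)\in\mathbb R^{m\times\bar n}$, and $x$, $s$, $c$ are split into blocks $x^i,s^i,c^i\in\mathbb R^{n_i}$.

The Jacobian of the usual optimality system is nonsingular at a nondegenerate and strictly complementary solution, see [1], and [2] for the semidefinite case. Without strict complementarity, quadratic convergence has been obtained by semismooth and smoothing Newton methods, see e.g. [4, 7]. Mohammad-Nezhad and Terlaky [9] instead used the optimal partition of Bonnans and Ramírez [3] to form a smaller polynomial system. Their main result, [9, Theorem 3.9], gives a region of the central path from which Newton's method on this system converges quadratically, provided that the primal and dual nondegeneracy conditions hold and the partition is known. They later applied a nonlinear reformulation to parametric SOCO [10].

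The proof in [9], the only one known to us, draws on three bodies of work. Nonsingularity of the Jacobian is derived from a constraint qualification and the second-order sufficient condition of [3]. The distance to the optimal solution is bounded by the error bounds of Hoffman and of Luo and Sturm [8]. The starting multipliers are controlled by the central path estimates of Terlaky and Wang [12].

Our aim is to prove the theorem without these tools. We express nondegeneracy as the injectivity of two Jordan multiplications. The first two steps then follow from the identity (2) below, and the third from a single column of the Jacobian.

Several ingredients are classical. Pairing the primal and dual parts of a null vector is the device of [1, 2], and the sign exploited in Lemma 3.1 is that of the curvature term in [3] and [9, Lemma 3.3]. Bounding the distance to a complementary face by the square root of the duality gap goes back to Sturm [11]; Ding and Udell [6] develop this approach under strict complementarity. Lemma 3.2 is the textbook Newton estimate [5, Theorem 5.2.1] for a quadratic map, and Lemma 3.3 adapts [9, Lemma 3.7]. All of these steps are proved here.

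Section 2 contains the identity and the error bound. Section 3 proves the convergence theorem. Section 4 compares the two proofs and comments on the error bound, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}(A)$ for the smallest singular value of $A$, and semicolons for the stacking of vectors. For $\xi,\eta\in\mathbb R^n$ we put

$$
R:=\operatorname{diag}(1,-1,\dots,-1),\qquad \det\xi:=\xi^TR\xi,\qquad \xi\circ\eta:=(\xi^T\eta;\ \xi_1\eta_{2:n}+\eta_1\xi_{2:n}).
$$

The matrix $R$ of order $n_i$ is denoted by $R_i$. On $\mathbb R^{\bar n}$ the Jordan product $\circ$ acts blockwise.

## 2. Preliminaries

We keep the standing assumptions of [9].

**Assumption 1.** The rows of $A$ are linearly independent.

**Assumption 2.** There is a feasible solution $(x;y;s)$ with $x,s\in\operatorname{int}\mathcal L$.

Under these assumptions, optimal solutions exist and are exactly the feasible solutions with $x\circ s=0$. Moreover, for every $\mu>0$ there is a unique feasible solution $(x(\mu);y(\mu);s(\mu))$, called central, with $x(\mu),s(\mu)\in\operatorname{int}\mathcal L$ and

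$$
x^i(\mu)\circ s^i(\mu)=(\mu;0),\qquad i=1,\dots,p, \tag{1}
$$

see [1]. Its duality gap is $x(\mu)^Ts(\mu)=p\mu$. These are the only results that we use without proof.

### 2.1. The norm of a Jordan product

**Lemma 2.1.** *For all $\xi,\eta\in\mathbb R^n$,*

$$
\|\xi\circ\eta\|^2=(\xi^T\eta)^2+2\xi_1\eta_1\,\xi^T\eta-\xi_1^2\det\eta-\eta_1^2\det\xi. \tag{2}
$$

*In addition, the following hold.*

(a) *If $x,s\in\mathcal L$, then $\|x\circ s\|^2\le4\|x\|\|s\|\,x^Ts$.*

(b) *If $\det\xi=0$ and $\xi^T\eta=0$, then $\|\xi\circ\eta\|^2=-\xi_1^2\det\eta$.*

(c) *For $\xi\in\mathbb L^n_+$, the subspace $\{\eta\mid\xi\circ\eta=0\}$ is $\{0\}$ if $\xi$ is an interior point, the line through $R\xi$ if $\xi$ is a nonzero boundary point, and $\mathbb R^n$ if $\xi=0$.*

*Proof.* Expanding the square gives

$$
\|\xi_1\eta_{2:n}+\eta_1\xi_{2:n}\|^2=\xi_1^2(\eta_1^2-\det\eta)+\eta_1^2(\xi_1^2-\det\xi)+2\xi_1\eta_1(\xi^T\eta-\xi_1\eta_1).
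$$

Adding $(\xi^T\eta)^2$ yields (2), of which (b) is a special case.

If $\xi,\eta\in\mathbb L^n_+$, then both determinants are nonnegative and $0\le\xi^T\eta\le2\xi_1\eta_1$. Hence (2) is at most $4\xi_1\eta_1\,\xi^T\eta$, and summing over the blocks gives (a).

For (c), let $\xi_1>0$. The last $n-1$ entries of $\xi\circ\eta$ vanish exactly when $\eta=(\eta_1/\xi_1)R\xi$, and the first entry is then $(\eta_1/\xi_1)\det\xi$. The case $\xi=0$ is trivial. □

### 2.2. Nondegeneracy conditions and an error bound

The tangent space to $\mathbb L^n_+$ at $\xi$ is $\mathbb R^n$ at an interior point, $(R\xi)^\perp$ at a nonzero boundary point, and $\{0\}$ at the origin. Tangent spaces to $\mathcal L$ are formed blockwise. As in [1, 9], an optimal solution $(x^*;y^*;s^*)$ satisfies the *primal and dual nondegeneracy conditions* if

$$
\tan(x^*,\mathcal L)+\operatorname{Ker}(A)=\mathbb R^{\bar n},\qquad \tan(s^*,\mathcal L)+\operatorname{Im}(A^T)=\mathbb R^{\bar n}.
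$$

By Lemma 2.1(c), $\tan(x,\mathcal L)^\perp=\{d\mid x\circ d=0\}$ for every $x\in\mathcal L$. Taking orthogonal complements and using Assumption 1, the two conditions become

$$
x^*\circ A^Th=0\ \Longrightarrow\ h=0, \tag{P}
$$

$$
Ad=0,\quad s^*\circ d=0\ \Longrightarrow\ d=0. \tag{D}
$$

For the rest of the paper we fix an optimal solution satisfying (P) and (D), and set $\sigma_3:=\|(x^*;y^*;s^*)\|$. An injective linear map on a finite-dimensional space is bounded below. Hence there is $\alpha>0$ such that

$$
\|x^*\circ d\|\ge\alpha\|d\|\quad\text{on }\operatorname{Im}(A^T),\qquad \|s^*\circ d\|\ge\alpha\|d\|\quad\text{on }\operatorname{Ker}(A).
$$

**Lemma 2.2.** *Under* (P) *and* (D)*, every feasible solution $(x;y;s)$ with duality gap $g:=x^Ts$ satisfies*

$$
\max\{\|x-x^*\|,\|s-s^*\|\}\le\frac{2\sigma_3}{\alpha}\sqrt g+\frac{4\sigma_3}{\alpha^2}\,g,\qquad \|y-y^*\|\le\frac{\|s-s^*\|}{\sigma_{\min}(A)}. \tag{3}
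$$

*In particular, the optimal solution is unique.*

*Proof.* The vectors $x-x^*\in\operatorname{Ker}(A)$ and $s-s^*\in\operatorname{Im}(A^T)$ are orthogonal. Thus $x^Ts^*+s^Tx^*=g$, and both terms are nonnegative. Put $t:=\|x-x^*\|$. Since $s^*\circ x^*=0$, Lemma 2.1(a) gives

$$
\alpha^2t^2\le\|s^*\circ(x-x^*)\|^2=\|s^*\circ x\|^2\le4\sigma_3(\sigma_3+t)\,g.
$$

For $a_0,a_1\ge0$, the inequality $t^2\le a_0+a_1t$ implies $t\le\sqrt{a_0}+a_1$. This is the bound for $x$, and the bound for $s$ is symmetric. The bound for $y$ follows from $A^T(y-y^*)=s^*-s$. Taking $g=0$ gives uniqueness. □

We call positive numbers $(\kappa,\gamma,\hat\mu)$ *admissible* if

$$
\max\{\|x(\mu)-x^*\|,\ \|y(\mu)-y^*\|,\ \|s(\mu)-s^*\|\}\le\kappa(p\mu)^\gamma\qquad\text{for }0<\mu\le\hat\mu. \tag{4}
$$

This is the property that specifies $\kappa$ and $\gamma$ in [9, (11)]. By Lemma 2.2, every $\hat\mu>0$ belongs to an admissible triple, namely the one with

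$$
\gamma=\frac12,\qquad \kappa=\frac{2\sigma_3}{\alpha}\Big(1+\frac{2\sqrt{p\hat\mu}}{\alpha}\Big)\max\Big\{1,\frac1{\sigma_{\min}(A)}\Big\}. \tag{5}
$$

### 2.3. The optimal partition

Since the optimal solution is unique, the optimal partition simply records the position of each pair $(x^{*i},s^{*i})$. By Lemma 2.1(c) there are six possibilities, in which "bd" denotes a nonzero boundary point.

| | $\mathcal B$ | $\mathcal N$ | $\mathcal R$ | $\mathcal T_1$ | $\mathcal T_2$ | $\mathcal T_3$ |
|---|---|---|---|---|---|---|
| $x^{*i}$ | interior | $0$ | bd | $0$ | bd | $0$ |
| $s^{*i}$ | $0$ | interior | bd | $0$ | $0$ | bd |

Strict complementarity means that $\mathcal T_1\cup\mathcal T_2\cup\mathcal T_3=\emptyset$. As in [9, Section 3], we assume that the six sets are known and that $\mathcal R\ne\emptyset$; see Remark 2 for $\mathcal R=\emptyset$. Lemma 2.1(c) also gives

$$
x^{*i}=2\bar v_iR_is^{*i},\qquad \bar v_i:=\frac{x_1^{*i}}{2s_1^{*i}}>0,\qquad i\in\mathcal R. \tag{6}
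$$

Hence the condition number $\sigma_2$ of [9, 12] is

$$
\sigma_2:=\min_{i\in\mathcal R}\big\{x_1^{*i}+s_1^{*i}-\|x^{*i}_{2:n_i}+s^{*i}_{2:n_i}\|\big\}=2\min_{i\in\mathcal R}\min\{x_1^{*i},s_1^{*i}\}>0. \tag{7}
$$

## 3. Quadratic convergence under nondegeneracy

Let $\mathcal I:=\mathcal B\cup\mathcal T_2\cup\mathcal R\cup\mathcal N$. The unknown $\vartheta=(w;z;u;v)$ consists of $w\in\mathbb R^m$, blocks $z^i\in\mathbb R^{n_i}$ for $i\in\mathcal R\cup\mathcal N$, blocks $u^i\in\mathbb R^{n_i}$ for $i\in\mathcal I$, and scalars $v_i$ for $i\in\mathcal R$. The reduced system of [9, (29)] is the square system $G(\vartheta)=0$, where

$$
G(\vartheta):=\begin{pmatrix}
-\sum_{i\in\mathcal I}A_iu^i-b & \\
-u^i-2v_iR_iz^i, & i\in\mathcal R\\
-u^i, & i\in\mathcal N\\
A_i^Tw-c^i, & i\in\mathcal B\cup\mathcal T_2\\
A_i^Tw+z^i-c^i, & i\in\mathcal R\cup\mathcal N\\
(z^i)^TR_iz^i, & i\in\mathcal R
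\end{pmatrix}.
$$

Whenever $s_1^i>0$ for all $i\in\mathcal R$, let $\Theta(x;y;s)$ be the point $\vartheta$ with components

$$
w=y,\qquad z^i=s^i,\qquad u^i=-x^i,\qquad v_i=\frac{x_1^i}{2s_1^i}.
$$

The target and the starting point of Newton's method in [9] are

$$
\bar\vartheta:=\Theta(x^*;y^*;s^*),\qquad \vartheta^{(0)}:=\Theta(x(\mu);y(\mu);s(\mu)). \tag{8}
$$

Feasibility, the table in Section 2.3, and (6) show that $G(\bar\vartheta)=0$.

**Lemma 3.1.** *Under* (P) *and* (D)*, the Jacobian $\nabla G(\bar\vartheta)$ is nonsingular.*

*Proof.* Let $(dw;dz;du;dv)$ be a null vector. Put $q:=A^Tdw$, and let $d\in\mathbb R^{\bar n}$ be $du$ extended by zeros. The linearized equations give $Ad=0$ and $dz^i=-q^i$ for $i\in\mathcal R\cup\mathcal N$. Using (6), they also give

$$
\begin{aligned}
&q^i=0\quad\text{and}\quad s^{*i}=0, && i\in\mathcal B\cup\mathcal T_2,\\
&d^i=0\quad\text{and}\quad x^{*i}=0, && i\in\mathcal N\cup\mathcal T_1\cup\mathcal T_3,\\
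&d^i=2\bar v_iR_iq^i-\frac{dv_i}{\bar v_i}\,x^{*i}\quad\text{and}\quad (x^{*i})^Tq^i=0, && i\in\mathcal R,
\end{aligned} \tag{9}
$$

where we have recorded the vanishing blocks of $x^*$ and $s^*$ alongside. For $i\notin\mathcal R$, the products $(d^i)^Tq^i$, $x^{*i}\circ q^i$ and $s^{*i}\circ d^i$ are therefore all zero. By (9) and Lemma 2.1(b),

$$
0=(Ad)^Tdw=d^Tq=\sum_{i\in\mathcal R}2\bar v_i\det q^i=-\sum_{i\in\mathcal R}\frac{\|x^{*i}\circ q^i\|^2}{x_1^{*i}s_1^{*i}}.
$$

Thus $x^*\circ q=0$, and (P) gives $dw=0$. Consequently $q=0$ and $dz=0$.

Now $d^i=-(dv_i/\bar v_i)x^{*i}$ for $i\in\mathcal R$, so $s^*\circ d=0$. By (D) we get $d=0$, and then $dv=0$. □

### 3.1. Convergence of Newton's method from a central solution

Newton's method is the iteration $\vartheta^{(k+1)}:=\vartheta^{(k)}-\nabla G(\vartheta^{(k)})^{-1}G(\vartheta^{(k)})$. Fix any $\beta_1\ge\|\nabla G(\bar\vartheta)^{-1}\|$ and put

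$$
\epsilon:=\frac1{4\sqrt2\,\beta_1},\qquad C:=\sqrt3+\frac2{\sigma_2}\Big(1+\frac{2\sigma_3}{\sigma_2}\Big).
$$

**Lemma 3.2.** *If $\|\vartheta-\bar\vartheta\|<\epsilon$, then $\nabla G(\vartheta)$ is nonsingular, and the next Newton iterate $\vartheta^+$ satisfies $\|\vartheta^+-\bar\vartheta\|\le\|\vartheta-\bar\vartheta\|^2/(2\epsilon)$.*

*Proof.* Write $\Delta=(\Delta w;\Delta z;\Delta u;\Delta v):=\vartheta-\bar\vartheta$ and $E:=\nabla G(\vartheta)-\nabla G(\bar\vartheta)$. For any direction $f=(dw;dz;du;dv)$, the only blocks of $Ef$ that can be nonzero are

$$
-2R_i(\Delta v_i\,dz^i+dv_i\,\Delta z^i)\qquad\text{and}\qquad 2(\Delta z^i)^TR_i\,dz^i,\qquad i\in\mathcal R.
$$

By the Cauchy–Schwarz inequality, each has norm at most $2\|(\Delta z^i;\Delta v_i)\|\,\|(dz^i;dv_i)\|$. Summing the squares gives $\|E\|\le2\sqrt2\|\Delta\|<1/(2\beta_1)$. Hence $\|\nabla G(\vartheta)f\|\ge\|f\|/(2\beta_1)$ for all $f$.

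Since $G$ is quadratic and $G(\bar\vartheta)=0$, we have $G(\vartheta)=\frac12\big(\nabla G(\vartheta)+\nabla G(\bar\vartheta)\big)\Delta$. Therefore

$$
\nabla G(\vartheta)(\vartheta^+-\bar\vartheta)=\nabla G(\vartheta)\Delta-G(\vartheta)=\tfrac12E\Delta,
$$

and $\|\vartheta^+-\bar\vartheta\|\le2\sqrt2\,\beta_1\|\Delta\|^2=\|\Delta\|^2/(2\epsilon)$. □

**Lemma 3.3.** *If $\|x-x^*\|$, $\|y-y^*\|$ and $\|s-s^*\|$ are at most $\delta<\epsilon$, then $\Theta(x;y;s)$ is defined and $\|\Theta(x;y;s)-\bar\vartheta\|\le C\delta$.*

*Proof.* Let $i\in\mathcal R$. The column of $\nabla G(\bar\vartheta)$ that belongs to $v_i$ has norm $2\|s^{*i}\|=2\sqrt2\,s_1^{*i}$, and every column has norm at least $1/\beta_1$. Thus $\epsilon\le s_1^{*i}/2$, and (7) gives $s_1^i>s_1^{*i}/2\ge\sigma_2/4$. By (6),

$$
v_i-\bar v_i=\frac{(x_1^i-x_1^{*i})-2\bar v_i(s_1^i-s_1^{*i})}{2s_1^i}.
$$

Since $2\bar v_i\le2\sigma_3/\sigma_2$, the triangle inequality in $\mathbb R^{|\mathcal R|}$ yields $\|v-\bar v\|\le\frac2{\sigma_2}\big(1+\frac{2\sigma_3}{\sigma_2}\big)\delta$. The components $w$, $z$ and $u$ together contribute at most $\sqrt3\,\delta$. □

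From an iterate $\vartheta^{(k)}=(w;z;u;v)$ we recover a primal-dual point $(x^{(k)};y^{(k)};s^{(k)})$ as in [9]. We take $y=w$, $x^i=-u^i$ on $\mathcal I$, $s^i=z^i$ on $\mathcal R\cup\mathcal N$, and $s^i=c^i-A_i^Tw$ on $\mathcal T_3$. All other blocks are set to zero.

**Theorem 3.4.** *Suppose that Assumptions 1 and 2 and the primal and dual nondegeneracy conditions hold, and that $\mathcal R\neq\emptyset$. Let $(\kappa,\gamma,\hat\mu)$ be any admissible triple, for instance one given by* (5)*, and let*

$$
0<\mu<\min\Big\{p^{-1}\big(4\sqrt2\,\beta_1\kappa C\big)^{-1/\gamma},\ \hat\mu\Big\}. \tag{10}
$$

*Then Newton's method for $G$, started at the point $\vartheta^{(0)}$ in* (8)*, is well defined, and for all $k\ge0$*

$$
\|\vartheta^{(k+1)}-\bar\vartheta\|\le2\sqrt2\,\beta_1\|\vartheta^{(k)}-\bar\vartheta\|^2,\qquad \|\vartheta^{(k)}-\bar\vartheta\|<2\epsilon\cdot2^{-2^k}. \tag{11}
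$$

*The recovered points converge to the unique optimal solution, with*

$$
\|(x^{(k)};y^{(k)};s^{(k)})-(x^*;y^*;s^*)\|\le(1+\|A\|)\,\|\vartheta^{(k)}-\bar\vartheta\|. \tag{12}
$$

*Proof.* Put $\delta:=\kappa(p\mu)^\gamma$. Condition (10) gives $\delta<C\delta<\epsilon$. By (4) and Lemma 3.3, $\|\vartheta^{(0)}-\bar\vartheta\|<\epsilon$. Lemma 3.2 then gives (11) by induction.

Apart from the blocks $s^i$ with $i\in\mathcal T_3$, the nonzero part of the primal-dual error is, up to signs, a subvector of $\vartheta^{(k)}-\bar\vartheta$. The errors in those blocks are $-A_i^T(w^{(k)}-y^*)$, and their joint norm is at most $\|A\|\|w^{(k)}-y^*\|$. This proves (12). □

The theorem of Mohammad-Nezhad and Terlaky is a special case. In it, $\tilde\mu$ is defined by [9, (16)] as the minimum of $\hat\mu$ and three other quantities, so that $\tilde\mu\le\hat\mu$.

**Corollary 3.5** ([9, Theorem 3.9]). *The conclusions of Theorem 3.4 remain true if* (10) *is replaced by*

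$$
0<\mu<\min\left\{p^{-1}\left(4\sqrt2\,\beta_1\kappa\Big(\sqrt3+\frac{2p\sqrt{|\mathcal R|}}{\sigma_2}\Big(1+\frac{2\sigma_3}{\sigma_2}\Big)\Big)\right)^{-1/\gamma},\ \tilde\mu\right\}.
$$

*In particular, the recovered points, restricted to the blocks in $\mathcal I$, converge quadratically in the sense of* (11) *and* (12) *to the unique optimal solution of the SOCO pair obtained by deleting the blocks in $\mathcal T_1\cup\mathcal T_3$.*

*Proof.* Since $p\sqrt{|\mathcal R|}\ge1$ and $\tilde\mu\le\hat\mu$, the displayed condition implies (10).

The deleted blocks of $x^*$ are zero. Hence the restriction of $(x^*;y^*;s^*)$ is feasible and complementary for the smaller pair, and it inherits (P). It inherits (D) by extending $d$ with zeros. Condition (P) implies Assumption 1 for the smaller pair, and the proof of Lemma 2.2 does not use Assumption 2. So the restriction is the unique solution of that pair with zero duality gap, and thus its unique optimal solution. □

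**Remark 1.** The convergence is Q-quadratic in $\vartheta$. The primal-dual error is dominated by this Q-quadratic sequence, and so converges R-quadratically. This is also how the primal-dual statement is obtained in [9].

**Remark 2.** The proof of Lemma 3.1 does not use $\mathcal R\ne\emptyset$. If $\mathcal R=\emptyset$, then $G$ is affine, and one Newton step from any point reaches $\bar\vartheta$.

## 4. Discussion

### 4.1. Comparison with the original proof

The table shows what replaces each outside ingredient of [9].

| Step | In [9] | Here |
|---|---|---|
| Distance to the optimal solution | Error bounds of Hoffman and Luo–Sturm, and boundedness of the central path | Lemma 2.1(a) |
| Nonsingularity of $\nabla G(\bar\vartheta)$ | Rank criteria for nondegeneracy, the critical cone, a constraint qualification, and two second-order sufficient conditions | Lemma 2.1(b) |
| Lower bound on $s_1^i(\mu)$ for $i\in\mathcal R$ | Central path estimates of [12] | One column of $\nabla G(\bar\vartheta)$ |

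The last replacement is the reason why (10) contains neither the factor $p\sqrt{|\mathcal R|}$ nor the threshold $\tilde\mu$. In [9], $\tilde\mu$ also serves to identify the partition, which is a separate question from convergence.

The proof of [9, Lemma 3.6] omits a factor 2 when it bounds the change in the rows $2(z^i)^TR_i$ of the Jacobian. The estimate of $E$ in Lemma 3.2 confirms that the Lipschitz constant $2\sqrt2$ stated there is nevertheless valid.

### 4.2. The role of the central path and the exponent

Lemma 2.2 uses only feasibility and the duality gap. Therefore, with $\kappa$ and $\gamma$ as in (5) and $\mu$ as in (10), the conclusions of Theorem 3.4 hold from $\Theta(x;y;s)$ for every feasible solution with $x^Ts\le p\mu$. No proximity to the central path is required.

When strict complementarity fails, the exponent in (5) is the largest admissible one. This follows from a computation in the proof of [9, Theorem 2.3], which we recall. Let $i\in\mathcal T_1\cup\mathcal T_2$, and let $\delta=\kappa(p\mu)^\gamma$ be as in (4). By (1) and the proof of Lemma 2.1(c),

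$$
\mu=\frac{s_1^i(\mu)}{x_1^i(\mu)}\det x^i(\mu)\le2s_1^i(\mu)\big(x_1^i(\mu)-\|x^i_{2:n_i}(\mu)\|\big)\le2\sqrt2\,\delta^2.
$$

The last step uses $s^{*i}=0$ and $x_1^{*i}=\|x^{*i}_{2:n_i}\|$. Letting $\mu\to0$ forces $\gamma\le1/2$. The case $i\in\mathcal T_3$ is symmetric.

## 5. Conclusion and open questions

For a primal and dual nondegenerate SOCO problem with known optimal partition, the quadratic convergence theorem of [9] follows from identity (2) and an elementary Newton estimate. The same argument supplies the exponent $\gamma=1/2$ and a formula for $\kappa$. The constants $\alpha$ and $\beta_1$ still depend on the optimal solution, and we have not bounded them in terms of the input data. Such bounds would be needed to test (10) in advance.
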